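\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ys}{Y_{\mathrm{sym}}}
\newcommand{\Gs}{\Gamma_{\mathrm{sym}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\tn}[1]{\|#1\|_{2}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf One Potential Function Suffices for\\ Over-parameterized Rank One Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
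\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu, Li, Zhou and Zhao on the regularization effect of noise. A rank one matrix $Y^*\in\RR^{d\times d}$ is observed with entrywise noise of variance $\sigma^2$ and is fitted by $XX^\top$, with $X$ a square matrix. The theorem says that randomly perturbed gradient descent reaches and maintains a mean square error of $\cO(\sigma^2/d)$. The original proof controls the trajectory through five successive super-martingale lemmas. Ours establishes a one-step inequality for a single potential function and then applies Markov's inequality twice. We keep the original assumptions, step size and error bound, and our burn-in time is at most of the order derived in the original proof. The original statement displays a shorter burn-in time, which we show to be false.
\end{abstract}

\section{Introduction}

An over-parameterized model can fit the noise in its training data, so its accuracy depends on the algorithm that trains it. Matrix factorization is a standard setting for studying this dependence. One line of research shows that gradient descent prefers low rank solutions when its initialization is small \citep{gunasekar,lmz}. Another shows that randomness in the algorithm can create such a preference without a small initialization \citep{liu,orvieto,stromme}.

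We revisit the result of \citet{liu} in the second line. They recover a rank one matrix $Y^*$ from a noisy observation $Y$ by applying perturbed gradient descent (P-GD) to $\frac14\fn{XX^\top-Y}^2$, where $X\in\RR^{d\times d}$. Exact minimization gives a mean square error of order $\sigma^2$, whereas their main theorem gives $\cO(\sigma^2/d)$ for P-GD. Their proof splits the iterate into a signal part $r_t$ and an orthogonal part $E_t$. It develops subspace dissipativity conditions and a general super-martingale theorem, and then shows in turn that the iterates are bounded, that $E_t$ shrinks, that $r_t$ avoids the origin, that $\tn{r_t}$ converges, and that the cross term $E_tr_t$ is small.

We replace these five stages with one inequality. Let $u$ be the top eigenvector of the symmetrized observation, let $f$ be the excess value of the smoothed objective, and let $\eps\asymp\sqrt{d\sigma^2}$ be the noise level. For step size $\eta$, a constant $A$ and a large power $p$, consider
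\begin{align*}
\Phi_p(X)=\frac{(f(X)+\eps^2)^p}{\tn{X^\top u}^2+A\eta\eps}.
\end{align*}
Near the saddle point at the origin, a step of P-GD tends to increase the denominator. Elsewhere it tends to decrease the numerator, and the power $p$ makes this effect dominate. Thus $\Phi_p$ contracts in expectation until the target accuracy is reached. The same power makes Markov's inequality exponentially strong, so boundedness, convergence and long-time stability all follow from this contraction. We need no martingale concentration inequality and no analysis of a cross term. The only non-elementary input is a textbook bound on the spectral norm of a random matrix.

Section \ref{sec_model} recalls the model and the algorithm. Section \ref{sec_conv} proves the theorem and shows that its burn-in time is sharp. Section \ref{sec_disc} discusses an extension and the sources of the ideas we use. The appendices contain the complete calculations.

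\medskip
\noindent{\bf Notations:} We write $\tn{\cdot}$ for the Euclidean and spectral norms, $\fn{\cdot}$ for the Frobenius norm, $\ip{\cdot,\cdot}$ for the entrywise inner product, and $\preceq$ for the positive semidefinite order. The letters $C,c$ denote positive constants that may change between occurrences and depend at most on the constant $C_1$ of Assumption \ref{ass_noise}.

\section{Model and Algorithm}\label{sec_model}

The observation is $Y=Y^*+\Gamma$, where $Y^*=x^*x^{*\top}$ and the entries of $\Gamma$ have variance $\sigma^2>0$. Put $\Ys=(Y+Y^\top)/2$ and $\Gs=\Ys-Y^*$. The objective and its gradient are
\begin{align*}
\cF(X)=\tfrac14\fn{XX^\top-Y}^2,\qquad \nabla\cF(X)=(XX^\top-\Ys)X,\qquad X\in\RR^{d\times d}.
\end{align*}
Let $W$ be a $d\times d$ matrix whose columns are independent and uniform on the sphere of radius $\nu$. P-GD draws independent copies $W_t$ of $W$ and iterates
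\begin{align}\label{pgd}
X_{t+1}=X_t-\eta\nabla\cF(X_t+W_t).
\end{align}
We regard $\Gamma$ and $X_0$ as fixed, so all probabilities refer to the $W_t$.

As in \citet{liu}, we normalize $\tn{x^*}=1$. Dividing $x^*,X_t,\nu$ by $\tn{x^*}$ and $Y,\sigma,\eta^{-1}$ by $\tn{x^*}^2$ preserves \eqref{pgd}, and all statements below are in these units.

\section{Convergence Analysis}\label{sec_conv}

Fix a constant $C_1>0$ and write $\eps=C_1\sqrt{d\sigma^2}$. We use the two assumptions of \citet{liu}, omitting their bound on $\fn{\Gs}$, which we do not need.

\begin{assumption}[Signal-Noise-Ratio]\label{ass_noise}
$\sigma\le C_1/d$ and $\tn{\Gs}\le\eps$. In particular, $d\eps^2\le C_1^4$.
\end{assumption}

\begin{assumption}[Proper Initialization]\label{ass_init}
$\fn{X_0}^2\le1-\eps$ and $\tn{X_0^\top x^*}\ge\eps$.
\end{assumption}

\begin{theorem}[Convergence Rate of P-GD]\label{thm_main}
There are constants $c_0,c_1,c_2>0$, depending only on $C_1$, with the following property. Let Assumptions \ref{ass_noise} and \ref{ass_init} hold, let $\delta\in(0,1)$, and take
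\begin{align*}
\nu^2=\eps,\qquad 0<\eta\le c_1\frac{\sigma^2}{d^2}\Big(\log\frac2\delta\Big)^{-1},\qquad
\tau_0=\frac{c_2}{\eta}\Big(\frac1\eps+\log\frac2\delta\Big)\log\frac2\eps .
\end{align*}
Then, with probability at least $1-\delta$,
\begin{align*}
\frac1{d^2}\fn{X_tX_t^\top-Y^*}^2\le c_0\frac{\sigma^2}{d}\qquad\text{for all }\tau_0\le t\le\eta^{-3}.
\end{align*}
\end{theorem}

The horizon $\eta^{-3}$ covers the original $\cO(\eta^{-2})$. The factors $2$ only keep the logarithms away from zero.

\begin{remark}[The burn-in time]\label{rem_tau}
The statement in \citet{liu} displays $\tau_0=\cO(\frac1\eta\log\frac1{d\sigma^2}\log\frac1\delta)$. Their proof, however, sets $\tau_0=\tau_1+\tau_2+\tau_3$, where their lemma on the convergence of $E_t$ gives
\begin{align*}
\tau_1=\cO\Big(\frac{1}{\eta\sqrt{d\sigma^2}}\log\frac1{d\sigma^2}\log\frac1\delta\Big).
\end{align*}
The factor $1/\sqrt{d\sigma^2}$ is therefore missing from the display. Proposition \ref{prop_lower} shows that the statement is false without it. Our $\tau_0$ is at most of the order of $\tau_1$.
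\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm_main}}]
We must show that $\fn{X_tX_t^\top-Y^*}\le C\eps$. We assume $\eps\le\eps_0$ for a small absolute constant $\eps_0\le1/32$. Otherwise $d$ is bounded and the claim only says that the iterates stay bounded, which holds deterministically (Appendix \ref{app_large}).

We first identify the function that P-GD minimizes. Let $\lambda_1$ be the top eigenvalue of $\Ys$, let $u$ be a corresponding unit eigenvector, and put $P=I-uu^\top$. With $\lambda=(2+1/d)\eps$ and $\mu=\lambda_1-\lambda$, define $B$ by
\begin{align*}
\Ys-\lambda I=\mu uu^\top-B.
\end{align*}
By Weyl's inequality, $|\lambda_1-1|\le\eps$ and the other eigenvalues of $\Ys$ lie in $[-\eps,\eps]$. Hence
\begin{align}\label{spec}
1-4\eps\le\mu\le1,\qquad Bu=0,\qquad \eps P\preceq B\preceq4\eps P,\qquad \fn{\mu uu^\top-Y^*}\le6\eps.
\end{align}
The last bound holds because $\mu uu^\top-Y^*=\Gs+(B-\lambda I)$ has rank at most two and spectral norm at most $4\eps$. Define the nonnegative function
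\begin{align*}
f(X)=\tfrac14\fn{XX^\top-\mu uu^\top}^2+\tfrac12\ip{B,XX^\top}.
\end{align*}
By \eqref{spec}, $f(X)\le3\eps^2$ implies $\fn{XX^\top-Y^*}\le10\eps$, so it suffices to control $f$.

\begin{lemma}[Smoothed Objective]\label{lem_f}
For every $X$, we have $\EE\nabla\cF(X+W)=\nabla f(X)$. If $f(X)\le2$, then $\tn{X}\le2$ and $\fn{\nabla f(X)}^2\le32f(X)$. If in addition $\tn{X}^2\ge1/8$, then
\begin{align}\label{pl}
\fn{\nabla f(X)}^2\ge c\,\eps f(X).
\end{align}
\end{lemma}

Inequality \eqref{pl} fails near the origin. Dividing by the overlap with $u$ compensates for this and gives our key estimate.

\begin{lemma}[One-Step Contraction]\label{lem_drift}
There is a constant $A\ge1$ with the following property. Suppose that
\begin{align}\label{range}
\frac A\eps\le p\le\frac{\eps}{A^2\eta d^3},
\end{align}
and put $h(X)=\tn{X^\top u}^2+A\eta\eps$ and $\Phi_p(X)=(f(X)+\eps^2)^p/h(X)$. If $f(X)\le2$, then $X^+=X-\eta\nabla\cF(X+W)$ satisfies $h(X^+)\le10$ and
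\begin{align*}
\EE\,\Phi_p(X^+)\le
\begin{cases}
e^{-\eta/(16A)}\,\Phi_p(X)&\text{if }f(X)>\eps^2,\\
2\,\Phi_p(X)&\text{if }f(X)\le\eps^2.
\end{cases}
\end{align*}
\end{lemma}

Assumption \ref{ass_init} serves only to bound the initial value of the potential.

\begin{lemma}[Initial Potential]\label{lem_init}
We have $f(X_0)+\eps^2\le1$ and $\tn{X_0^\top u}\ge\eps^2/4$. Hence $\Phi_p(X_0)\le16/\eps^4$.
\end{lemma}

We apply Lemma \ref{lem_drift} with the two powers
\begin{align*}
p_1=\frac A\eps+\log_2\frac{320}{\delta\eps^4},\qquad p_2=\frac A\eps+\log_2\frac{80}{\delta\eta^3}.
\end{align*}
To check \eqref{range}, put $\theta=\eta d^3/\eps^2$, so that $\theta\log(2/\delta)\le c_1/C_1^2$. Since $d\le C/\eps^2$, we have $\log(1/\eta)\le\log(1/\theta)+C/\eps$. Therefore
\begin{align*}
\frac{p_i\eta d^3}{\eps}=\theta\eps p_i\le C\theta\Big(1+\log\frac2\delta+\log\frac1\theta\Big)\le\frac1{A^2}\qquad(i=1,2)
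\end{align*}
once $c_1$ is small enough.

\medskip
\noindent{\bf Part I: Reaching the target.} Let $\zeta$ be the first time at which $f(X_t)\notin(\eps^2,2)$, and put
\begin{align*}
m=\Big\lceil\frac{16Ap_1}{\eta}\log\frac2{\eps^2}\Big\rceil,\qquad n=\min\{\zeta,m\}.
\end{align*}
For a suitable $c_2$ we have $m\le\tau_0$. By Lemma \ref{lem_drift}, the process $e^{\eta t/(16A)}\Phi_{p_1}(X_t)$ stopped at $\zeta$ is a super-martingale, and $h(X_n)\le10$. Lemma \ref{lem_init} and Markov's inequality show that, with probability at least $1-\delta/2$,
\begin{align}\label{markov}
e^{\eta n/(16A)}\big(f(X_n)+\eps^2\big)^{p_1}\le\frac{320}{\delta\eps^4}<2^{p_1}.
\end{align}
This forces $f(X_n)<2$. As $f\ge0$, it also forces $n<m$. Hence $\zeta<\tau_0$ and $f(X_\zeta)\le\eps^2$.

\medskip
\noindent{\bf Part II: Staying there.} By the strong Markov property, we may restart the clock at $\zeta$ and assume $f(X_0)\le\eps^2$. If $f(X)\le\eps^2$, then $h(X)\ge\mu-2\eps\ge1/2$, so $\Phi_{p_2}(X)\le M:=2(2\eps^2)^{p_2}$. Both cases of Lemma \ref{lem_drift} therefore give
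\begin{align*}
\EE\,\Phi_{p_2}(X^+)\le\Phi_{p_2}(X)+M.
\end{align*}
Let $\xi$ be the first time at which $f(X_t)>3\eps^2$, and let $T=\lfloor\eta^{-3}\rfloor$. Summing the last inequality gives $\EE\,\Phi_{p_2}(X_{\min\{\xi,T\}})\le(T+1)M$. When $\xi\le T$, we have $\Phi_{p_2}(X_\xi)\ge(4\eps^2)^{p_2}/10$. By Markov's inequality,
\begin{align*}
\PP(\xi\le T)\le20(T+1)2^{-p_2}\le\delta/2.
\end{align*}
Together, the two parts show that $f(X_t)\le3\eps^2$ for all $\tau_0\le t\le\eta^{-3}$ with probability at least $1-\delta$.
\end{proof}

\subsection{Sharpness of the Burn-in Time}

The next result justifies Remark \ref{rem_tau}. It is not used in the proof of Theorem \ref{thm_main}.

\begin{proposition}[Lower Bound]\label{prop_lower}
Let Assumption \ref{ass_noise} hold, let $\nu^2=\eps\le\eps_0$, and suppose that $k=\lfloor1/(2\eps)\rfloor<d$. There is an $X_0$ satisfying Assumption \ref{ass_init} such that, with probability tending to one as $\eta\to0$,
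\begin{align*}
\fn{X_tX_t^\top-Y^*}\ge(k^{1/4}-7)\eps\qquad\text{at}\qquad t=\Big\lfloor\frac{\log k}{40\,\eta\eps}\Big\rfloor.
\end{align*}
\end{proposition}

For $\sigma=C_1/d$ and large $d$, the hypotheses on $\eps$ and $k$ hold and $k\asymp\sqrt d$. The error at this time then exceeds any fixed multiple of $\eps$. So a burn-in time of order $\frac1{\eta\eps}\log\frac1\eps$ is necessary, which matches Theorem \ref{thm_main} for fixed $\delta$.

\section{Discussions}\label{sec_disc}

\noindent{\bf Extension to Arbitrary Initialization:} \citet{liu} remark that an arbitrary initialization in a ball could be handled by a considerably harder analysis. With our potential, it changes only the initial value. If we assume just $\fn{X_0}\le1$, which allows $X_0=0$, then $\Phi_p(X_0)\le1/(\eta\eps)$. Run Part I with $p_2$ in place of $p_1$. The bound in \eqref{markov} becomes $20/(\delta\eta\eps)<2^{p_2}$, and Theorem \ref{thm_main} follows with $\log\frac2\delta$ replaced by $\log\frac2{\eta\delta}$ in $\tau_0$.

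\medskip
\noindent{\bf Step Size:} Two lemmas in the original proof require $\eta=\cO(\sigma^4)$. The step size in the theorem guarantees this only when $\sigma$ is of order $1/d$. Our argument covers the whole stated range $0<\sigma\le C_1/d$.

\medskip
\noindent{\bf Related Literature:} The theorem is due to \citet{liu}, whose proof is the only earlier one we know. Our comparisons refer to the arXiv version. The formula for the mean gradient, which we rederive, and the use of stopped super-martingales for this problem are also theirs. \citet{orvieto} show more generally that perturbing the factors induces a nuclear norm or trace penalty.

The closest deterministic analysis is that of \citet{mohammadi}. They study the gradient flow of symmetric matrix factorization in the eigenbasis of an indefinite target, and use the inverse of the signal block as a coordinate. Our factor $1/h$ is a regularized rank one version of that coordinate. Their example of slowly decaying excess directions has the same mechanism as Proposition \ref{prop_lower}. \citet{stromme} prove recovery for matrix sensing with injected label noise, using a vanishing step size limit and noiseless observations.

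Our general tools are classical. Inequality \eqref{pl} is a Polyak--{\L}ojasiewicz inequality \citep{polyak,karimi}. Bounding hitting and exit times through a one-step inequality is the drift method, as in \citet{hajek}. That noise drives an iteration away from an unstable point is known from \citet{pemantle} and \citet{ge}. Our contribution is the potential $\Phi_p$, which combines these mechanisms in one estimate.

\appendix

\section{Proof of Technical Lemmas}

Throughout, $r=X^\top u$ and $\rho=\tn r^2$.

\subsection{Proof of Lemma \ref{lem_f}}

\begin{proof}
The law of $W$ is symmetric, and its entries are uncorrelated with variance $\eps/d$. So terms of odd degree in $W$ have mean zero, $\EE WW^\top=\EE W^\top W=\eps I$, and $\EE WX^\top W=(\eps/d)X$. Write $S=XX^\top$ and $D=S-\mu uu^\top$. Expanding the gradient gives
\begin{align*}
\EE\nabla\cF(X+W)=(S-\Ys+\lambda I)X=DX+BX=\nabla f(X).
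\end{align*}
If $f\le2$, then $\tn S\le\mu+\fn D\le1+\sqrt8\le4$. Since $B^2\preceq4\eps B$, we also get $\fn{\nabla f}^2\le8\fn D^2+8\eps\ip{B,S}\le32f$.

For the lower bound, use $DB=SB$, $B\succeq\eps P$ and $B^2\succeq\eps B$:
\begin{align*}
\fn{\nabla f}^2=\fn{DX}^2+2\operatorname{tr}(SBS)+\fn{BX}^2\ge\eps\big(\fn{DX}^2+\fn{PS}^2+\ip{B,S}\big).
\end{align*}
It remains to show that $\fn D\le C(\fn{DX}+\fn{PS})$. We have
\begin{align*}
D=R+(\rho-\mu)uu^\top,\qquad\text{where}\quad R=PS+uu^\top SP,\quad\fn R\le2\fn{PS}.
\end{align*}
Multiplying on the right by $S$ gives $(\rho-\mu)S=DS-RS+(\rho-\mu)PS$. As $1/8\le\tn S\le4$ and $|\rho-\mu|\le4$, it follows that $|\rho-\mu|/8\le2\fn{DX}+12\fn{PS}$. Both terms of $D$ thus obey the required bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem_drift}}

We use the following standard facts \citep[Theorems 4.6.1 and 3.4.6]{vershynin}. If the rows of a $d\times d$ matrix are independent, centered and isotropic, with sub-Gaussian norm at most $K$, then for every $s\ge0$ its spectral norm is at most $\sqrt d+CK^2(\sqrt d+s)$ with probability at least $1-2e^{-s^2}$. Independent rows uniform on the sphere of radius $\sqrt d$ satisfy these conditions with an absolute constant $K$. Applying this to $\sqrt d\,W^\top/\nu$ and integrating the tail gives
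\begin{align}\label{moments}
\EE\tn W^{2j}\le C\eps^j\qquad(j=1,2,3).
\end{align}
We also have the deterministic bound $\tn W^2\le\fn W^2=d\eps$.

\begin{proof}
In this proof $C$ and $c$ do not depend on $A$, which we take sufficiently large. Put $\gamma=p\eta d^3/\eps$. By \eqref{range}, $\max\{p\eta,\eta d^3\}\le\gamma\le A^{-2}$. Write $G=\nabla\cF(X+W)$ and $\phi=f+\eps^2$. Functions are evaluated at $X$, or at $X^+$ when they carry the superscript $+$.

\medskip
\noindent{\bf The numerator.} We have $G-\nabla f=\nabla\cF(X+W)-\nabla\cF(X)-\lambda X$, and every term of $\nabla\cF(X+W)-\nabla\cF(X)$ contains a factor $W$. Since $\tn X\le2$ and $\tn{\Ys}\le2$,
\begin{align*}
\fn{G-\nabla f}\le C(\fn W+\fn W^3)+6\eps\sqrt d\le C\sqrt{d^3\eps}.
\end{align*}
Lemma \ref{lem_f} then gives
\begin{align}\label{Gbound}
\fn G^2\le C(f+d^3\eps)\le Cd^3\phi/\eps.
\end{align}
The first inequality in \eqref{Gbound} yields $\eta\fn G\le C\gamma\le1$. Hence $\tn{X^+}\le3$ and $h^+\le10$.

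On the convex set $\{\tn X\le3\}$, the map $\nabla f$ is $C$-Lipschitz in the Frobenius norm. So $\phi^+\le\phi-\eta\ip{\nabla f,G}+C\eta^2\fn G^2$. By \eqref{Gbound} and $1+x\le e^x$,
\begin{align}\label{num}
(\phi^+/\phi)^p\le e^{a+C\gamma\eta},\qquad\text{where}\quad a=-p\eta\ip{\nabla f,G}/\phi.
\end{align}
Let $q=p\eta\fn{\nabla f}^2/\phi$. Lemma \ref{lem_f} gives $\EE a=-q$ and $q\le32\gamma$, while \eqref{Gbound} and Cauchy--Schwarz give $a^2\le C\gamma q$. For large $A$, therefore,
\begin{align}\label{abound}
|a|\le1/2\qquad\text{and}\qquad\EE[a+3a^2]\le-q/2.
\end{align}

\medskip
\noindent{\bf The denominator.} Put $Z=X+W$ and $z=Z^\top u=r+W^\top u$. Then $r^+=r-\eta g$, where
\begin{align*}
g=G^\top u=(Z^\top Z-\lambda_1I)z,\qquad\EE g=(\nabla f)^\top u=(X^\top X-\mu I)r.
\end{align*}
In particular $\tn g^2\le C(1+\tn W^4)(\rho+\tn W^2)$, so our two bounds on $W$ give
\begin{align}\label{gupper}
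\tn g^2\le Cd^3(\rho+\eps),\qquad\EE\tn g^2\le C(\rho+\eps).
\end{align}
Expanding the square gives $\tn g^2\ge\lambda_1(\lambda_1-2\tn Z^2)\tn z^2$. If $\tn X^2\le1/8$, then $2\tn Z^2\le\frac12+4\tn W^2$. Moreover $\EE\tn z^2=\rho+\eps$, and $\EE[\tn W^2\tn z^2]\le C\eps(\rho+\eps)$ by \eqref{moments}. For small $\eps_0$ we obtain
\begin{align}\label{glower}
\EE\tn g^2\ge(\tfrac12-C\eps)(\rho+\eps)\ge\eps/4\qquad\text{if }\tn X^2\le1/8.
\end{align}

Now write $h^+/h=1+b$, so that
\begin{align*}
b=y-\frac{2\eta\ip{r,g}}h,\qquad y=\frac{\eta^2\tn g^2}h,\qquad b^2\le2y^2+\frac{8y\rho}h.
\end{align*}
Since $A\eta\le1$, we have $\eta(\rho+\eps)\le h/A$. For large $A$, \eqref{gupper} then gives $y\le C\gamma\le1/40$ and $\EE y\le C\eta/A\le\eta/48$. Hence $|b|\le1/2$ and $6y^2\le y/2$. Using also $\ip{r,\EE g}\le(\tn X^2-\mu)\rho$, we get
\begin{align*}
\EE[3b^2-b]\le\frac{\eta\rho}h\Big(\frac12+2\tn X^2-2\mu\Big)-\frac{\EE y}2.
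\end{align*}
As $\mu\ge7/8$ and $\tn X\le2$, the right side is always at most $7\eta$. If $\tn X^2\le1/8$, then by \eqref{glower} it is at most
\begin{align*}
-\frac\eta h\Big(\rho+\frac{\eta\eps}8\Big)\le-\frac\eta{8A}.
\end{align*}

\medskip
\noindent{\bf The ratio.} For $|a|,|b|\le1/2$,
\begin{align*}
\frac{e^a}{1+b}\le\frac{1+a+a^2}{1+b}=1+a-b+\frac{a^2-ab+b^2}{1+b}\le1+(a+3a^2)+(3b^2-b).
\end{align*}
Combining this with \eqref{num}, \eqref{abound} and $C\gamma\le1/(16A)$ yields
\begin{align*}
\frac{\EE\,\Phi_p^+}{\Phi_p}\le\exp\Big(\frac\eta{16A}-\frac q2+\EE[3b^2-b]\Big).
\end{align*}
The exponent is always at most $8\eta\le\log2$. If $\tn X^2\le1/8$, it is at most $-\eta/(16A)$. If $\tn X^2>1/8$ and $f>\eps^2$, then \eqref{pl} gives $q\ge cp\eta\eps\ge cA\eta$, so the exponent is at most $(8-cA/2)\eta\le-\eta$ for large $A$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_init}}

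\begin{proof}
Since $\fn{X_0}\le1$, we have $f(X_0)\le\frac14(1+\mu^2)+2\eps\le1-\eps^2$.

For the overlap we use the $\sin2\theta$ argument of \citet{dk}. Let $\alpha=\ip{u,x^*}$ and $\beta=\tn{Px^*}$, so that $\alpha^2+\beta^2=1$ and $\lambda_1u=\alpha x^*+\Gs u$. Taking the inner product with $u$ gives $\alpha^2\ge1-2\eps\ge1/2$, and applying $P$ gives $|\alpha|\beta\le\eps$. Thus $\beta^2\le2\eps^2$, and then $\beta^2=\alpha^2\beta^2+\beta^4\le\eps^2(1+4\eps^2)$. Since $x^*=\alpha u+Px^*$,
\begin{align*}
\tn{X_0^\top u}\ge\tn{X_0^\top x^*}-\beta\fn{X_0}\ge\eps-\eps\sqrt{(1+4\eps^2)(1-\eps)}\ge\eps-\eps\sqrt{1-\eps/2}\ge\eps^2/4.
\end{align*}
\end{proof}

\subsection{The Case $\eps>\eps_0$}\label{app_large}

Here $d\eps^2\le C_1^4$ bounds both $d$ and $\eps$ by constants, and hence also $\fn W$ and $\fn{\Ys}$. Therefore
\begin{align*}
\ip{X,\nabla\cF(X+W)}\ge\fn X^4/d-C(1+\fn X^3)\ge1
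\end{align*}
whenever $\fn X\ge L$, for some constant $L\ge1$. On the ball $\fn X\le L+1$ we have $\fn{\nabla\cF(X+W)}\le C$. If $c_1$ is small, a step from this ball thus has length at most one, and it does not increase $\fn X$ when $\fn X\ge L$. By induction, $\fn{X_t}\le L+1$ for all $t$. It follows that $\fn{X_tX_t^\top-Y^*}\le C\le C\eps/\eps_0$.

\section{Proof of Proposition \ref{prop_lower}}

\begin{proof}
Extend $u$ to an orthonormal eigenbasis $u,u_1,\dots,u_{d-1}$ of $\Ys$, and take
\begin{align*}
X_0=\tfrac12uu^\top+\sqrt\eps\sum_{i=1}^ku_iu_i^\top.
\end{align*}
Then $\fn{X_0}^2\le3/4$ and $\tn{X_0^\top x^*}^2\ge\ip{u,x^*}^2/4\ge1/8$, so Assumption \ref{ass_init} holds.

The gradient flow $\dot X(s)=-\nabla f(X(s))$ started at $X_0$ stays diagonal in this basis. For $1\le i\le k$, its entry along $u_i$ solves $\dot x_i=-(x_i^2+u_i^\top Bu_i)x_i$. By \eqref{spec}, $\eps e^{-10\eps s}\le x_i(s)^2\le\eps$. At $s_*=(\log k)/(40\eps)$, this gives
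\begin{align*}
\fn{X(s_*)X(s_*)^\top-Y^*}\ge\sqrt k\,\eps e^{-10\eps s_*}-6\eps=(k^{1/4}-6)\eps.
\end{align*}

Now let $\eta\to0$ with everything else fixed. The flow decreases $f$, so it stays in $\{\tn X\le2\}$. Until P-GD leaves $\{\tn X\le3\}$, it is the Euler scheme for this flow plus martingale increments of size $\cO(\eta)$. By Doob's inequality, the partial sums of these increments over $s_*/\eta$ steps are uniformly $\cO_P(\sqrt\eta)$. Gr\"onwall's inequality then gives $\fn{X_t-X(\eta t)}=\cO_P(\sqrt\eta)$, uniformly up to the earlier of $s_*/\eta$ and the exit time. So the probability of an exit tends to zero, and $X_{\lfloor s_*/\eta\rfloor}\to X(s_*)$ in probability.
\end{proof}

\end{document}
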